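\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wall}{W_{\mathrm{all}}}
\newcommand{\Wb}{W_{\mathrm{blind}}}
\newcommand{\Ws}{W_{\mathrm{staged}}}
\newcommand{\Wn}{W_{\mathrm{nested}}}

\title{When One Measurement Order Suffices\\ for Linear Causal Effects}
\author{Claude}
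\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A study that pays for each measurement may choose a unit's next variable from the values already seen. We ask how much this freedom is worth for estimating a causal effect in a linear structural equation model on $k$ variables. At a Gaussian distribution whose correlation matrix has eigenvalues bounded away from zero, one fixed order with constant sampling probabilities is within a polylogarithmic factor of every sequential protocol and every estimator. This holds for every graph on which the effect is regularly estimable. For bounded condition number the factor is a single logarithm, which is sharp, and a convex program finds the order. Neither hypothesis can be dropped. With nearly collinear Gaussian variables, every fixed order and every value-independent design can lose a factor $k^{1/60}$. In well-conditioned front-door models with non-Gaussian errors they can lose a factor proportional to $k$.
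\end{abstract}

\noindent\textbf{Keywords:} Adaptivity gap, causal inference, experimental design, front-door estimation, linear SEM, semiparametric estimation

\section{Introduction}

The budget of an observational study is often spent one measurement at a time. Consider a biobank in which the exposure, hundreds of candidate mediators and the outcome can each be retrieved at a price. The simplest plan is a list: every patient goes through the same assays in the same order, and a lottery decides how far down the list to go. The most elaborate plan chooses each assay from all earlier results and returns to earlier patients when this looks useful. A list is easy to run and gives monotone missingness. This paper determines when a list is almost as precise as the best elaborate plan.

Our starting point is the work of \citet{md} on the linear front-door model. They measure covariates and treatment, then the mediators, then the response, and they optimize the two continuation probabilities within a class of augmented estimators. They leave open what designs outside the causal order can gain, and what happens on other identified graphs. We take up both questions for models
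\[
X=\beta X+\varepsilon
\]
in which each coordinate has its own price. The benchmark places no restriction on the order of measurement or on the estimator.

Earlier work treats two narrower classes of designs. In multi-phase sampling the order is given, and the decision to continue depends on the observed values \citep{rrz,tsiatis,tao,chiba}. In split questionnaires and multifidelity estimation arbitrary subsets are allowed, but they are chosen without looking at the unit \citep{rg95,su,multippi}; \citet{mareis} studies such partial samples for instrumental variables. Designs with both freedoms produce the randomized monotone missingness of \citet{rg97}. Limits on adaptive measurement are known for particular worst-case problems, such as sparse recovery \citep{acd} and Toeplitz covariance estimation \citep{eldar}. Our comparison is made at each distribution and for each target.

For a Gaussian mean, the Fisher information in a further measurement does not depend on the values already seen. For an edge coefficient it does, because the observed parents determine the leverage of the unit. An adaptive design can search exponentially many subsets for one with high leverage. We show that the search gains little unless the variables are nearly collinear, and that in the collinear case it can gain a power of $k$.

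\paragraph{Contribution}
Let $L=1+\ln\rho$, where $\rho$ is the cost of a complete unit divided by the cost of the cheapest variable. For equal costs, $\rho=k$. Let $\eta$ be the smallest eigenvalue of the correlation matrix and $\kappa$ its condition number.
\begin{itemize}
\item \textbf{Theorems \ref{thm:gap} and \ref{thm:main}:} At a Gaussian distribution, a fixed list loses at most a factor $O(L^4/\eta)$ against all sequential protocols. The list computed by a convex program loses at most $O(\kappa^3L)$ (Corollary~\ref{cor:convex}). A factor of order $L$ is necessary for bounded $\kappa$, and one of order $L^3$ for bounded $1/\eta$.
\item \textbf{Theorem \ref{thm:collinear}:} Without a lower bound on $\eta$, the gap is polynomial in $k$, even at Gaussian distributions and with equal costs. Proposition~\ref{prop:nongauss} gives a linear gap for non-Gaussian errors.
\end{itemize}

\section{Linear Models with Priced Variables}

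\begin{definition}\label{def:model}
Fix a directed acyclic graph on $[k]=\{1,\dots,k\}$ and a partition of $[k]$ into blocks. The model $\mathcal M$ consists of the laws of $X=(I-\beta)^{-1}\varepsilon$, where $\beta_{ij}=0$ unless $j\to i$ is an edge, and $\varepsilon$ is absolutely continuous and centered, with finite variance and independent blocks. The target is the total effect $\xi=[(I-\beta)^{-1}]_{rt}$ of $X_t$ on $X_r$.
\end{definition}

Dependence within a block represents arbitrary hidden confounding. The front-door model of \citet{md} has blocks $C$, $\{t,r\}$ and $M$, edges $t\to M\to r$, and edges from $C$ to all other variables. There $\xi=\beta_{rM}\beta_{Mt}$. Our examples have no covariates $C$.

Variable $i$ has a constant cost $c_i$, scaled so that $\min_ic_i=1$. We write $c(S)=\sum_{i\in S}c_i$, so that $\rho=c([k])\ge k$.

\begin{definition}
A \emph{design} $D$ draws a seed $\omega$ independently of $X$ and measures coordinates of $X$ one at a time. The next coordinate and the decision to stop are measurable functions of $\omega$ and the values seen so far. The final set $S$ is nonempty, and the observed data generate $\mathcal O=\sigma(\omega,S,X_S)$. The design is
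\begin{itemize}
\item \emph{blind} if $S$ depends on $\omega$ only;
\item \emph{staged} if it follows one fixed order until it stops;
\item \emph{nested} if it is both blind and staged;
\item \emph{monotone} if $\omega$ is used only in deciding when to stop.
\end{itemize}
\end{definition}

Nested designs are the lists of the introduction. Staged designs may use value-dependent propensities, and those of \citet{md} are staged in the causal order. A monotone design may let the order depend on the values.

\section{Background on Efficiency Bounds}

Fix $P\in\mathcal M$ and write $\ip{g}{h}=\E[gh]$ for functions of $X$. A \emph{path} is a curve $P_\theta$ in $\mathcal M$ through $P_0=P$ with bounded fourth moments, such that at $\theta=0$ the matrix $\beta_\theta$ is differentiable and $P_\theta$ is differentiable in quadratic mean. Let $\mathcal T$ be the set of scores of paths. If $g$ has at most quadratic growth, then $\E_\theta g$ has derivative $\ip gh$ along a path with score $h$ \citep[Appendix A.5]{bkrw}.

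\begin{assumption}\label{ass}
There is a centered $\varphi\in L^2(P)$ such that $\xi_\theta$ has derivative $\ip\varphi h$ along every path with score $h$.
\end{assumption}

Any such $\varphi$ is an \emph{influence function}. The assumption holds whenever $\xi$ is a smooth function of the covariance matrix near $P$, as in the front-door model. For a design $D$ define
\[
\bar c(D)=\E c(S),\qquad I_D(h)=\E\big[\E[h\mid\mathcal O]^2\big],\qquad
W(D)=\bar c(D)\sup_{h\in\mathcal T}\frac{\ip\varphi h^2}{I_D(h)},
\]
with $0/0=0$. Then $W(D)/B$ is the information bound for the variance when a budget $B$ is spent on independent runs of $D$. Call an $\mathcal O$-measurable $f$ an \emph{observed-data influence function} if $\E[f\mid X]$ is an influence function. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:primal}
W(D)\le\bar c(D)\,\E f^2 .
\end{equation}
All our upper bounds exhibit such an $f$, and all our lower bounds exhibit a path. We write $\Wall,\Wb,\Ws,\Wn$ for the infimum of $W(D)$ over the respective class. Finally, let
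\[
G(h)=\sup_D\frac{I_D(h)}{\bar c(D)},\qquad W_*=\sup_{h\in\mathcal T}\frac{\ip\varphi h^2}{G(h)}\le\Wall .
\]

The constant $W_*$ also bounds procedures that learn across units. A \emph{protocol} with budget $B$ has $\lfloor B\rfloor$ independent units. It repeatedly chooses a unit and a coordinate, using external randomness and everything seen so far, and spends at most $B$. The next bound is in the spirit of \citet{armstrong}.

\begin{proposition}\label{prop:lam}
For every path with score $h$,
\[
\lim_{a\to\infty}\liminf_{B\to\infty}\ \inf\ \sup_{|\theta|\le a/\sqrt B}B\,\E_\theta(\hat\xi-\xi_\theta)^2\ \ge\ \frac{\ip\varphi h^2}{G(h)},
\]
where the infimum is over all protocols with budget $B$ and all estimators.
\end{proposition}

\begin{problem}\label{problem}
How large can $\Wn/W_*$ be?
\end{problem}

Measuring everything shows that the ratio is at most $\rho$. As in \citet{md}, designs are local: they may depend on $P$, which in practice is replaced by a pilot estimate.

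\section{Near-Optimality of One Order}

In this section $P=\mathcal N(0,\Sigma)$, except in Lemma~\ref{lem:monotone}. The model remains semiparametric. We standardize the coordinates, let $\eta\le1\le\Lambda$ be the extreme eigenvalues of $\Sigma$, and put $\kappa=\Lambda/\eta$ and
\[
\Gamma=320\,\eta^{-1}\min(\Lambda,L)\,L .
\]
All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Information Gained by Adaptivity}

Let $\mathcal Q$ be the space of centered quadratic forms in $X$. These are the scores for changes of the covariance matrix. The best information per unit cost among blind designs is
\[
G_0(h)=\max_{S\ne\emptyset}\ \E\big[\E[h\mid X_S]^2\big]\big/c(S).
\]

\begin{theorem}\label{thm:gap}
For every $h\in\mathcal Q$, we have $G(h)\le\Gamma\,G_0(h)$.
\end{theorem}

The information of an adaptive design is controlled by the projection of a vector martingale on the span of the measured variables. A union bound over the possible spans would lose a factor proportional to the number of measurements. We instead split each increment, before its Gaussian coefficient is revealed, into two parts. The first parts have small total length. The second parts have small total inner product with each single variable, so a union bound over $k$ variables suffices. The split uses the exponential potential from online load balancing \citep{aspnes}. The eigenvalue $\eta$ enters as it does in the analysis of greedy subset selection by \citet{dk}.

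\subsection{From Blind Designs to a List}

The next lemma holds at every $P$. It combines Maurey's sampling argument \citep{pisier} with randomized truncation \citep{rhee}. The squared logarithm arises as in the critical case of multilevel Monte Carlo \citep{giles}.

\begin{lemma}\label{lem:monotone}
Let $f$ be an observed-data influence function for a design $D$. There is a monotone design $D'$ with $W(D')\le L^2\,\bar c(D)\,\E f^2$. If $D$ is blind, then $D'$ can be taken nested.
\end{lemma}

Together with a duality argument of the kind introduced by \citet{elfving}, this gives our upper bound for Problem~\ref{problem}.

\begin{theorem}\label{thm:main}
Let $P$ be Gaussian and let Assumption~\ref{ass} hold. For every graph, block structure and cost vector,
\[
\Wb\le\Gamma\,W_*,\qquad \Wn\le\min(L^2,\kappa^2)\,\Gamma\,W_* .
\]
In particular, $\Wn\le320\,\eta^{-1}L^4\,W_*$.
\end{theorem}

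The last bound does not involve $\Lambda$. It therefore covers hidden factors that affect all mediators at once.

\subsection{Computing the List}

Let $\mathcal A$ be the affine space of symmetric matrices $\Phi$ for which $X^\top\Phi X-\tr(\Phi\Sigma)$ is an influence function.

\begin{corollary}\label{cor:convex}
Let $(\pi,\Phi)$ solve the convex program
\[
\text{minimize }\ \sum_{i,j}\frac{\Phi_{ij}^2}{\min(\pi_i,\pi_j)}\qquad\text{subject to }\ \Phi\in\mathcal A,\quad\pi\ge0,\quad\sum_ic_i\pi_i=1,
\]
and rescale $\pi$ to have maximum one. The nested design $D$ with $S=\{i:\pi_i\ge\omega\}$, where $\omega$ is uniform on $(0,1)$, satisfies $W(D)\le\kappa^2\Gamma W_*\le320\,\kappa^3L\,W_*$.
\end{corollary}

The list is obtained by sorting $\pi$. The influence function that achieves the bound is that of a familiar estimator: insert pairwise-complete sample covariances into an identifying formula with gradient $\Phi$.

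\section{Lower Bounds}

Throughout this section all costs equal one, and $c>0$ is an absolute constant.

\subsection{Logarithmic Factors and the Causal Order}

\begin{proposition}\label{prop:logs}
For infinitely many $k$, each of the following holds at some Gaussian distribution in the front-door model:
\begin{enumerate}
\item[(a)] $\kappa\le3$ and $\Wb\ge c\ln k\cdot\Wall$.
\item[(b)] $\eta\ge1/2$ and $\Wn\ge c\ln^3k\cdot\Wall$.
\item[(c)] $\kappa\le6$, and every design staged in a causal order has $W(D)\ge c\,(k/\ln k)\,\Wn$.
\end{enumerate}
\end{proposition}

Part (a) shows that Corollary~\ref{cor:convex} has the right dependence on $k$. Part (c) shows that the order in Theorem~\ref{thm:main} has to be chosen.

\subsection{Nearly Collinear Variables}

One might expect $\eta$ to be an artifact of the proof, since Gaussian conditional variances never depend on the observed values. It is not.

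\begin{theorem}\label{thm:collinear}
For infinitely many $k$, there are a model as in Definition~\ref{def:model} and a Gaussian $P$ in it, satisfying Assumption~\ref{ass}, such that
\[
\min(\Wb,\Ws)\ge k^{1/60}\,\Wall .
\]
\end{theorem}

The model is a front-door graph with two layers of mediators. Strong hidden confounders mask the second layer, so a set of its variables is informative only through linear combinations in which the confounders cancel. We arrange that any one of $2^n$ sums of $n$ signals can be unmasked cheaply, while unmasking many linearly independent sums costs proportionally more. An adaptive design reads the first layer and then unmasks the one sum that has high leverage for this unit. The cancellation pattern is a hash tree, as in \citet{wc}, and its analysis uses the unique-neighbor property of expanders \citep{ss}. The exponent has not been optimized.

\subsection{Non-Gaussian Errors}

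\begin{proposition}\label{prop:nongauss}
For infinitely many $k$, the front-door model contains a distribution with $\kappa\le6$ and $\min(\Wb,\Ws)\ge c\,k\,\Wall$.
\end{proposition}

This matches the trivial upper bound $k$ up to a constant. Lemma~\ref{lem:monotone} still applies here and in Theorem~\ref{thm:collinear}. Monotone missingness can thus be kept at a cost of $L^2$, provided that the order may depend on the values.

\section{Conclusion}

Leaving the causal order can save almost a factor $k$. Once the order is well chosen, all further adaptivity is worth only logarithmic factors at a Gaussian distribution without near collinearity. Polynomial gains require non-Gaussian errors or nearly collinear variables, and each of the two can produce them.

Several questions remain. For bounded $1/\eta$ and equal costs, we locate the worst loss of a list only between $\ln^3k$ and $\ln^4k$. The graph in Theorem~\ref{thm:collinear} has structure among its mediators, and we do not know whether $\eta$ is needed in the unstructured Gaussian front-door model. Our constants are not meant to be informative for small $k$, and we have not treated value-dependent costs or constraints on the order of measurement.

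\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et~al.(2013)]{acd} E.~Arias-Castro, E.~Cand\`es, and M.~Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem[Armstrong(2022)]{armstrong} T.~Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv preprint, 2022.
\bibitem[Aspnes et~al.(1997)]{aspnes} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 44, 1997.
\bibitem[Bickel et~al.(1993)]{bkrw} P.~Bickel, C.~Klaassen, Y.~Ritov, and J.~Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.
\bibitem[Chiba and Morikawa(2026)]{chiba} H.~Chiba and K.~Morikawa. Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288, 2026.
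\bibitem[Cowen-Breen et~al.(2026)]{multippi} C.~Cowen-Breen, A.~Agarwal, S.~Bates, W.~Cohen, J.~Eisenstein, A.~Globerson, and A.~Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
\bibitem[Das and Kempe(2011)]{dk} A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.
\bibitem[Eldar et~al.(2019)]{eldar} Y.~Eldar, J.~Li, C.~Musco, and C.~Musco. Sample efficient Toeplitz covariance estimation. arXiv:1905.05643, 2019.
\bibitem[Elfving(1952)]{elfving} G.~Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23, 1952.
\bibitem[Giles(2008)]{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem[Gill and Levit(1995)]{gl} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
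\bibitem[Mareis(2026)]{mareis} L.~Mareis. Optimizing experimental design for causal effect estimation with partial measurements. arXiv:2606.26818, 2026.
\bibitem[Mareis and Drton(2026)]{md} L.~Mareis and M.~Drton. Cost-aware optimized front-door experimental design. arXiv:2603.22024, 2026.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem[Raghunathan and Grizzle(1995)]{rg95} T.~Raghunathan and J.~Grizzle. A split questionnaire survey design. \emph{J. Amer. Statist. Assoc.}, 90, 1995.
\bibitem[Rhee and Glynn(2015)]{rhee} C.-H.~Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem[Robins and Gill(1997)]{rg97} J.~Robins and R.~Gill. Non-response models for the analysis of non-monotone ignorable missing data. \emph{Stat. Med.}, 16, 1997.
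\bibitem[Robins et~al.(1994)]{rrz} J.~Robins, A.~Rotnitzky, and L.~Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
\bibitem[Schaden and Ullmann(2020)]{su} D.~Schaden and E.~Ullmann. On multilevel best linear unbiased estimators. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8, 2020.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Sipser and Spielman(1996)]{ss} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem[Tao et~al.(2020)]{tao} R.~Tao, D.~Zeng, and D.-Y.~Lin. Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
\bibitem[Tsiatis(2006)]{tsiatis} A.~Tsiatis. \emph{Semiparametric Theory and Missing Data}. Springer, 2006.
\bibitem[Wegman and Carter(1981)]{wc} M.~Wegman and J.~Carter. New hash functions and their use in authentication and set equality. \emph{J. Comput. System Sci.}, 22, 1981.
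\end{thebibliography}

\appendix

\section{Structure of the Results}

\begin{itemize}
\item Proposition~\ref{prop:lam} reduces protocols to designs for a single unit.
\item Theorem~\ref{thm:gap} compares these with blind designs, one score at a time. It rests on the deterministic Lemma~\ref{lem:split}.
\item Duality turns this comparison into one blind design that is good for all scores. Lemma~\ref{lem:monotone} or the convex program then makes it nested.
\item The lower bounds are independent of these steps. Theorem~\ref{thm:collinear} rests on Lemmas~\ref{lem:hash} and~\ref{lem:rank}.
\end{itemize}

\section{Proofs}\label{app:proofs}

We use two elementary facts. First, the decisions of a design depend only on observed values. Hence, given the history, the unmeasured coordinates have their ordinary conditional law given the measured ones. Second, suppose that $\Pr(N^2>\sigma^2u)\le2e^{-u/2}$ for all $u\ge0$. Integrating this tail from $u=2\ln\rho$ gives, for every event $F$,
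\begin{equation}\label{eq:tail}
\E[N^2\one_F]\le\sigma^2\{2\ln\rho\cdot\Pr(F)+4/\rho\}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:lam}: Sequential Protocols}

Fix $a$. Let $h_B$ be the centered version of $h\one\{|h|\le B^{1/4}\}$, and let $dQ_\theta=(1+\theta h_B)\,dP$. Uniformly in $|\theta|\le a/\sqrt B$, the Hellinger distance between $P_\theta$ and $Q_\theta$ is $o(B^{-1/2})$. Their $\lfloor B\rfloor$-fold products are therefore at total variation distance $o(1)$. For large $B$, clipping $\hat\xi$ to $\xi\pm(|\ip\varphi h|+1)a/\sqrt B$ does not increase the risk and makes the scaled loss bounded. So we may replace $P_\theta$ by $Q_\theta$ and $\xi_\theta$ by $\xi+\theta\ip\varphi h$.

Let $S_u$ be the set measured on unit $u$, and let $s_u$ be the conditional mean under $P$ of $h_B$ given these coordinates. The transcript has likelihood ratio $\prod_u(1+\theta s_u)$ and score $\sum_us_u/(1+\theta s_u)$. The $u$th term is the conditional mean under $Q_\theta$ of that unit's full-data score. Each measurement changes only one term, by a martingale increment, so the terms are orthogonal.

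Condition on the external randomness and on all units other than $u$. The protocol then either ignores unit $u$ or runs a design on it. Since $\theta h_B\to0$ uniformly, the conditional second moment of the $u$th term is at most $(1+o(1))G(h_B)$ times the conditional mean of $c(S_u)$ under $Q_\theta$. The function $\sqrt G$ is a seminorm bounded by the $L^2$ norm, so $G(h_B)\to G(h)$. Summing over $u$ bounds the Fisher information by $B\{G(h)+o(1)\}$.

The van Trees inequality \citep{gl} bounds the Bayes risk from below by $\ip\varphi h^2$ divided by the sum of the average Fisher information and the information of the prior. The squared cosine prior on $|\theta|\le a/\sqrt B$ has information $\pi^2B/a^2$. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:gap}: The Adaptivity Gap}

Write $X_i=x_i^\top Z$, where $Z\sim\mathcal N(0,I_k)$ and the $x_i$ are unit vectors with Gram matrix $\Sigma$. Let $P_U$ be the orthogonal projection on the span of $\{x_i:i\in U\}$. The eigenvalues of $\Sigma_{UU}$ lie in $[\eta,\Lambda]$, so
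\begin{equation}\label{eq:frame}
\eta\|P_Uy\|^2\le\sum_{i\in U}(x_i^\top y)^2\le\Lambda\|P_Uy\|^2 .
\end{equation}

\begin{lemma}\label{lem:split}
Let $\gamma=\min(4\Lambda,16L)$. There is a measurable rule that splits each term of a sequence $a_1,\dots,a_n\in\R^k$ as $a_j=p_j+q_j$, using only $a_1,\dots,a_j$, with the following property. If $b\in[1,\rho]$ and
\begin{equation}\label{eq:hyp}
F(U):=\sum_j\|P_Ua_j\|^2\le c(U)+b\quad\text{for all }U\subseteq[k],
\end{equation}
then $\sum_j\|p_j\|^2\le3b$, and $\sum_j(x_i^\top q_j)^2\le\gamma c_i$ for every $i$.
\end{lemma}

\begin{proof}
Put $w_{ij}=\sum_{l\le j}(x_i^\top q_l)^2$. We give one rule for each term in the minimum. Neither uses $b$.

\emph{The bound $16L$.} We first construct a split with hindsight. Let $U$ maximize $F(U)-2c(U)$. Comparison with the empty set and \eqref{eq:hyp} give $c(U)\le b$, and hence $F(U)\le2b$. Set $p_j^*=P_Ua_j$ and $q_j^*=a_j-p_j^*$. For $i\notin U$, the vector $y_i=(I-P_U)x_i$ has norm at most one, so
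\begin{equation}\label{eq:offline}
\sum_j(x_i^\top q_j^*)^2\le\sum_j\frac{(y_i^\top a_j)^2}{\|y_i\|^2}=F(U\cup\{i\})-F(U)\le2c_i .
\end{equation}
For $i\in U$ the left side is zero.

Now let $\Psi_j=k^{-1}\sum_i\exp\{w_{ij}/(8c_i)\}$, so that $\Psi_0=1$. The rule chooses $p_j$ to minimize $\|p_j\|^2+\Psi_j$, a strictly convex and coercive function of $p_j$. Compare with the choice $p_j^*$, and use $e^x-1\le2x$ on $[0,1/4]$ and $w_{i,j-1}\le w_{in}$. This gives
\[
\|p_j\|^2+\Psi_j-\Psi_{j-1}\le\|p_j^*\|^2+\frac1k\sum_ie^{w_{in}/(8c_i)}\,\frac{(x_i^\top q_j^*)^2}{4c_i}.
\]
Summing over $j$ and using \eqref{eq:offline}, we get $\sum_j\|p_j\|^2+\Psi_n-1\le2b+\Psi_n/2$. Thus $\sum_j\|p_j\|^2\le3b$ and $\Psi_n\le6\rho$. The latter implies $w_{in}\le8c_i\ln(6k\rho)\le16Lc_i$.

\emph{The bound $4\Lambda$.} Maintain a set $U$, initially empty. At step $j$, as long as some $i$ satisfies
\[
w_{i,j-1}+\{x_i^\top(I-P_U)a_j\}^2>4\Lambda c_i,
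\]
add the smallest such $i$ to $U$. Then put $p_j=P_Ua_j$. By induction $w_{ij}\le4\Lambda c_i$ throughout, and no index is added twice.

Let $U$ now be the final set, and sum the inequalities that caused its elements to be added. The first terms total at most $\Lambda F(U)$, by \eqref{eq:frame} and $\|P_Uq_j\|\le\|P_Ua_j\|$. The second terms total at most $F(U)$, because the successive residuals of the added vectors are orthogonal and have norm at most one. Hence $4\Lambda c(U)\le2\Lambda\{c(U)+b\}$. It follows that $c(U)\le b$ and $\sum_j\|p_j\|^2\le F(U)\le2b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Write $h=Z^\top AZ-\tr A$ with $A\neq0$ symmetric. For a fixed set $U$, the variance of $\E[h\mid X_U]$ is $2\|P_UAP_U\|_F^2$. Scale $h$ so that $G_0(h)=2$. Then
\begin{equation}\label{eq:blind}
\|P_UAP_U\|_F^2\le c(U)\quad\text{for all }U.
\end{equation}

Fix a design $D$, and let $\mathcal F_j$ be generated by the seed and the first $j$ measurements. Apply the Gram--Schmidt process to the measured vectors in the order of measurement. Call the results $v_1,v_2,\dots$, and put $v_j=0$ after the design stops. Each $v_j$ is $\mathcal F_{j-1}$-measurable. If $v_j\ne0$, then $\zeta_j=v_j^\top Z$ is standard normal given $\mathcal F_{j-1}$. With $m_j=\sum_{l\le j}\zeta_lv_l$,
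\[
\E[h\mid\mathcal F_j]=m_j^\top Am_j-\sum_{l\le j}v_l^\top Av_l .
\]
The increments are $(v_j^\top Av_j)(\zeta_j^2-1)+2\zeta_jv_j^\top Am_{j-1}$, so
\[
I_D(h)=\sum_j\E\big[2(v_j^\top Av_j)^2+4(v_j^\top Am_{j-1})^2\big].
\]
Orthogonality of martingale increments also gives
\[
\E(v_j^\top Am_k)^2=\E(v_j^\top Am_{j-1})^2+\sum_{l\ge j}\E(v_j^\top Av_l)^2 .
\]
Consequently,
\begin{equation}\label{eq:info}
I_D(h)\le4\sum_j\E(v_j^\top Am_k)^2=4\,\E\|P_SAm_k\|^2 .
\end{equation}

Put $a_j=Av_j$, so that $Am_k=\sum_j\zeta_ja_j$. On every sample path and for every $U$, \eqref{eq:blind} yields
\[
\sum_j\|P_Ua_j\|^2=\|P_UAP_S\|_F^2\le\|P_{U\cup S}AP_{U\cup S}\|_F^2\le c(U)+c(S).
\]
Lemma~\ref{lem:split} applies with $b=c(S)$, and the resulting $p_j,q_j$ are $\mathcal F_{j-1}$-measurable. Writing $\bar c=\bar c(D)\ge1$, we obtain
\[
\E\Big\|\sum_j\zeta_jp_j\Big\|^2\le\E\sum_j\|p_j\|^2\le3\bar c .
\]
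The martingale $N_i=\sum_j\zeta_j\,x_i^\top q_j$ has conditionally Gaussian increments whose variances total at most $\gamma c_i$. Hence $\E e^{\lambda N_i}\le e^{\lambda^2\gamma c_i/2}$ for all $\lambda$, and \eqref{eq:tail} applies with $\sigma^2=\gamma c_i$. By \eqref{eq:frame},
\[
\E\Big\|P_S\sum_j\zeta_jq_j\Big\|^2\le\frac1\eta\sum_i\E[N_i^2\one\{i\in S\}]\le\frac\gamma\eta(2\bar c\ln\rho+4)\le\frac{4\gamma L}\eta\,\bar c .
\]
Inserting both bounds in \eqref{eq:info} gives $I_D(h)/\bar c\le24+32\gamma L/\eta\le40\gamma L/\eta$, since $\gamma\ge4$. As $G_0(h)=2$ and $\gamma\le16\min(\Lambda,L)$, this is at most $\Gamma G_0(h)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:monotone}: Monotone Designs}

Let $\psi=\E[f\mid X]$. Take a unit-rate Poisson process $t_1<t_2<\cdots$, marked with independent seeds $\omega_1,\omega_2,\dots$, and fix its realization for the moment. On a single unit, run $D$ successively with each seed that arrives by time $\rho$. Order the variables by their first request, and append the remaining ones in index order. Let $\tau_i$ be the first arrival time whose run requests $i$, and set $T_i=\min\{\max(\tau_i,1),\rho\}$.

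The times $T_{(1)}\le\dots\le T_{(k)}$ increase along this order. Both the $l$th variable and $T_{(l)}$ are determined by the first $l-1$ values. Let $D'$ draw a uniform $u$ and make the $l$th measurement if $u\le\pi_l:=T_{(1)}/T_{(l)}$. This design is monotone. If $D$ is blind, let each run proceed in index order; then $D'$ is nested.

Let $d_1,\dots,d_k$ be the martingale differences of $\psi$ along the order. The usual augmented weighting $f'=\sum_l\one\{u\le\pi_l\}d_l/\pi_l$ has orthogonal terms and satisfies $\E[f'\mid X]=\psi$. By \eqref{eq:primal}, $W(D')\le CV$, where
\[
C=\sum_ic_i\E[1/T_i],\qquad V=\sum_l\E[T_{(l)}d_l^2]=\int_0^\infty R(t)\,dt .
\]
Here $R(t)=\sum_l\E[\one\{T_{(l)}>t\}d_l^2]$ is the least mean squared error for predicting $\psi$ from the measurements with $T_i\le t$.

Now average over the Poisson process. Since $\Pr(\tau_i\le t)\le t\Pr(i\in S)$,
\[
\E[1/T_i]=\int_1^\infty\Pr(T_i\le t)\,\frac{dt}{t^2}\le\Pr(i\in S)\ln\rho+\frac1\rho .
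\]
So the mean of $C$ is at most $C_0=L\bar c(D)$. For $1\le t<\rho$, the predictor $t^{-1}\sum_{t_l\le t}f(\omega_l,X)$ is available and has mean squared error $\E f^2/t$. Also $R(t)\le\E f^2$ always, and $R(t)=0$ for $t\ge\rho$. So the mean of $V$ is at most $V_0=L\,\E f^2$. Some realization has $C/C_0+V/V_0\le2$, and hence $CV\le C_0V_0$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:convex}: The List}

Let $\mathcal T_2\subseteq\mathcal Q\cap\mathcal T$ be the linear space of scores of the Gaussian submodel, and let $\Pi$ be the orthogonal projection on $\mathcal Q$. Given a path with score $h$, replace its errors by Gaussian errors with the same covariance. The new path lies in $\mathcal M$ and has the same $\xi_\theta$ and the same second moments. Its score is quadratic and has the same inner products with $\mathcal Q$ as $h$, so it equals $\Pi h$. Thus $\Pi h\in\mathcal T_2$ and $\ip\varphi h=\ip\varphi{\Pi h}$. It follows that $\psi\in\mathcal Q$ is an influence function as soon as $\ip\psi h=\ip\varphi h$ for all $h\in\mathcal T_2$.

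\emph{Blind designs.} Let $\nu$ range over nonnegative weights on nonempty sets with $\sum_S\nu_Sc(S)=1$. For $h\in\mathcal T_2$ put
\[
J(\nu,h)=2\ip\varphi h-\sum_S\nu_S\,\E\big[\E[h\mid X_S]^2\big].
\]
This function is continuous, linear in $\nu$ on a compact convex set, and concave in $h$. The minimax theorem \citep{sion} and Theorem~\ref{thm:gap} give
\[
w:=\min_\nu\sup_{h\in\mathcal T_2}J(\nu,h)=\sup_{h\in\mathcal T_2}\{2\ip\varphi h-G_0(h)\}=\sup_{h\in\mathcal T_2}\frac{\ip\varphi h^2}{G_0(h)}\le\Gamma W_*<\infty .
\]
For a minimizing $\nu$, the concave quadratic $J(\nu,\cdot)$ is bounded above and so has a maximizer $h_0$. Its first-order condition says that $\sum_S\nu_S\E[h_0\mid X_S]$ is an influence function, and that $w=\sum_S\nu_S\E[\E[h_0\mid X_S]^2]$. Let $|\nu|=\sum_S\nu_S$, let $D_0$ draw $S$ with probability $\nu_S/|\nu|$, and put $f=|\nu|\,\E[h_0\mid X_S]$. Then $f$ is an observed-data influence function with $\bar c(D_0)\E f^2=w$. Hence $\Wb\le w$, and Lemma~\ref{lem:monotone} gives $\Wn\le L^2w$.

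\emph{The convex program.} For symmetric $F$,
\begin{equation}\label{eq:quad}
2\eta^2\|F\|_F^2\le\Var(X^\top FX)\le2\Lambda^2\|F\|_F^2 .
\end{equation}
Write $f=X^\top F^SX-\tr(F^S\Sigma)$, with $F^S$ symmetric and supported on $S\times S$. Then $\Phi^0=\E F^S\in\mathcal A$. With $\pi_i^0=\Pr(i\in S)$, the Cauchy--Schwarz inequality gives $(\Phi^0_{ij})^2\le\min(\pi_i^0,\pi_j^0)\,\E(F^S_{ij})^2$. Since $\sum_ic_i\pi_i^0=\bar c(D_0)$, the lower bound in \eqref{eq:quad} shows that the value of the program is at most $w/(2\eta^2)$.

The objective is convex because $x^2/y$ is jointly convex and decreasing in $y$. It is also lower semicontinuous and coercive in $\Phi$, so a solution $(\pi,\Phi)$ exists. For the resulting nested design $D$, take
\[
f'=\sum_{i,j\in S}\frac{\Phi_{ij}}{\min(\pi_i,\pi_j)}(X_iX_j-\Sigma_{ij}).
\]
This is an observed-data influence function. By the upper bound in \eqref{eq:quad}, $\bar c(D)\E f'^2$ is at most $2\Lambda^2$ times the value of the program. Thus $W(D)\le\kappa^2w$. \qed

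\subsection{Proof of Proposition \ref{prop:logs}: Logarithmic Factors}

In the remaining proofs we verify that a centered $g$ of at most quadratic growth is an influence function by checking that $\E_\theta g=\xi_\theta-\xi+o(\theta)$ along every path. In bounding $I_D(h)$ from above, we may reveal additional variables for free.

For (a) and (b), take $m=k-2$ mediators $X_{M_l}=e_0+\sigma e_l$, where $X_t,e_0,\dots,e_m$ are independent standard normal and $\sigma^2\le m$ is an integer. Thus $\beta_{Mt}=0$. Let $\bar X$ be the average of the mediators, and let $X_r=\bar X+\varepsilon_r$ with independent Gaussian $\varepsilon_r$. As $\Var(\varepsilon_r)\to\infty$, the effect of observing $X_r$ on each of the finitely many quantities below vanishes. We take this variance sufficiently large.

Choose $a$ with $\Pr(|X_t|>a)=\sigma^{-2}$. Measure $X_t$, and if $|X_t|>a$, measure a uniformly chosen set of $\sigma^2$ mediators. The mean cost is two. Let $f$ be the average of the measured mediators times $X_t\one\{|X_t|>a\}/\mu$, where $\mu=\E[X_t^2\one\{|X_t|>a\}]\ge a^2/\sigma^2$. Along every path, $\E_\theta f$ is $1+o(1)$ times the average entry of $\beta_{Mt}$, which is $\xi_\theta+o(\theta)$. Also $\E f^2=2/\mu$. Therefore
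\begin{equation}\label{eq:extreme}
\Wall\le4\sigma^2/a^2,\qquad a^2\sim2\ln\sigma^2\quad(\sigma\to\infty).
\end{equation}

(a) Let $\sigma^2=m$, so that $\kappa\le3$. On the path $\beta_{Mt}=\theta(1,\dots,1)^\top$, the effect has derivative one. The information in $X_t$ and $j$ mediators is $j/(j+m)$. Hence $G_0(h)\le2/m$ and $\Wb\ge m/2$. Compare with \eqref{eq:extreme}.

(b) Let $\sigma^2=\sqrt m\ge2$, so that $\eta\ge1/2$. Given a nested design, let $\zeta_l$ be the standardized innovations of $(X_M,X_r)$ in its order, and write $\bar X=\sum_la_l\zeta_l$. Every shift of $(X_M,X_r)$ proportional to $X_t$ stays in the model, because $\varepsilon_r$ may depend on $\varepsilon_t$. So $h=X_t\sum_l\mathrm{sign}(a_l)\zeta_l$ is a score, with $\ip\varphi h=\sum_l|a_l|$ and $I_D(h)\le\bar c(D)$. It follows that $W(D)\ge(\sum_l|a_l|)^2$.

The variance of $\bar X$ given $j$ mediators is
\[
R_j=\frac{\sigma^2(m-j)(m+\sigma^2)}{m^2(j+\sigma^2)},\qquad\text{so that}\qquad R_{j-1}-R_j\ge\frac{\sigma^2}{(j+\sigma^2)^2}.
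\]
Since $\sum_{j=1}^m(j+\sigma^2)^{-1}\ge\frac12\ln m$, we get $\Wn\ge\sigma^2\ln^2m/5$. Compare again with \eqref{eq:extreme}.

(c) Take independent standard normal errors, $\beta_{rM}=0$ and $\beta_{Mt}=(1,0,\dots,0)^\top$. Then $(X_{M_1}-X_t)X_r$ is an influence function with variance one, so $\Wn\le3$. The score $h=\varepsilon_{M_1}\varepsilon_r$ has $\ip\varphi h=1$. In a causal order $X_r$ comes last, so $\Pr(r\in S)\le\bar c(D)/k$. By \eqref{eq:tail},
\[
I_D(h)=\E[\varepsilon_{M_1}^2\one\{r\in S\}]\le(2\ln k+4)\,\bar c(D)/k .
\]
The extreme eigenvalues of the correlation matrix are $1\pm2^{-1/2}$, so $\kappa\le6$. \qed

\subsection{Proof of Theorem \ref{thm:collinear}: Nearly Collinear Variables}

Fix a depth $d\ge1$. Let $n=2^d$ and $m=30^d$, and let $\mathcal X$ be an alphabet of size $q=2(20m)^3$ that contains $0$ and $1$. A map \emph{isolates} a point in a set if no other point of the set has the same image.

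\begin{lemma}\label{lem:hash}
There are maps $H_1,\dots,H_{20}:\mathcal X^2\to\mathcal X$ such that every nonempty $E\subseteq\mathcal X^2$ with $|E|\le m$ contains a point that at least $15$ of the maps isolate in $E$.
\end{lemma}

\begin{proof}
Choose all values independently and uniformly. Order a set $E$ of size $j\le m$, and call $(a,e)$ a repeat if $H_a(e)=H_a(e')$ for an earlier $e'\in E$. When the $20j$ values are exposed in turn, each is a repeat with conditional probability at most $m/q$. The probability of at least $3j$ repeats is at most $\binom{20j}{3j}(m/q)^{3j}\le(20m/q)^{3j}$. There are at most $q^{2j}$ sets of size $j$, and
\[
\sum_{j=1}^mq^{2j}(20m/q)^{3j}=\sum_{j=1}^m2^{-j}<1 .
\]
So for some choice of maps, every such $E$ has fewer than $3|E|$ repeats. There are then fewer than $6|E|$ pairs $(a,e)$ for which $H_a$ does not isolate $e$. Some $e$ lies in at most five of them.
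\end{proof}

For a finite set $\mathcal U$, let $H_a$ act on $\mathcal U\times\mathcal X^2$ by $(u,e)\mapsto(u,H_a(e))$. It acts on real vectors indexed by $\mathcal U\times\mathcal X^2$ by summing over fibers.

\begin{lemma}\label{lem:rank}
Let $\mathcal V$ be a linear space of such vectors, all supported on one set $E$ with $|E|\le m$. Then $\sum_{a=1}^{20}\dim H_a\mathcal V\ge15\dim\mathcal V$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hash} repeatedly, each time to the remaining points with one value of $u$. This orders $E$ so that each point is isolated from all later points by at least $15$ maps. Take an echelon basis $b_1,b_2,\dots$ of $\mathcal V$, whose first nonzero positions are $e_1<e_2<\cdots$. Suppose that $H_a$ isolates $e_i$ from all later points. At the coordinate $H_a(e_i)$, the vector $H_ab_i$ is then nonzero, while $H_ab_j$ is zero for all $j>i$. So for fixed $a$, the vectors $H_ab_i$ with this property are linearly independent. Each $i$ has the property for at least $15$ values of $a$.
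\end{proof}

\paragraph{The tree variables.}
Take a complete binary tree with leaves $1,\dots,n$ at height zero and root $o$ at height $d$. Write $u_0,u_1$ for the children of $u$. Introduce independent standard normal \emph{signals} $Y_1,\dots,Y_n$ and \emph{masks} $K(u,\alpha,x)$. Here $u$ is a node, $\alpha\in[20]^l$ is a word whose length $l$ is the height of $u$, and $x\in\mathcal X$. For a large constant $\tau$, define three kinds of variables:
\begin{align*}
\text{leaf }(i,x):&\quad xY_i+\tau K(i,\emptyset,x),\\
\text{gate }(u,\alpha,x,y):&\quad \tau\Big\{\sum_{a=1}^{20}K\big(u,\alpha a,H_a(x,y)\big)-K(u_0,\alpha,x)-K(u_1,\alpha,y)\Big\},\\
\text{top }(\alpha,x):&\quad-\tau K(o,\alpha,x).
\end{align*}
Leaf variables have $x\in\{0,1\}$. Gate variables have $u$ of height $l\ge1$, $\alpha\in[20]^{l-1}$ and $x,y\in\mathcal X$. Top variables have $\alpha\in[20]^d$ and $x\in\mathcal X$. To each variable add independent Gaussian noise of variance $1/s$, where
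\[
s=n+\sum_{l=1}^d2^{d-l}20^{l-1}+20^d\le2\cdot20^d .
\]

\paragraph{One sum is cheap.}
Given $v\in\{0,1\}^n$, define labels by
\[
x(i,\emptyset)=v_i,\qquad x(u,\alpha a)=H_a\big(x(u_0,\alpha),x(u_1,\alpha)\big).
\]
Let $T_v$ consist of the leaf variables $(i,v_i)$, the gate variables $(u,\alpha,x(u_0,\alpha),x(u_1,\alpha))$ and the top variables $(\alpha,x(o,\alpha))$. Then $|T_v|=s$. Each mask that occurs in $T_v$ occurs once with each sign. The sum of the variables in $T_v$ is therefore $\sum_iv_iY_i$ plus independent standard normal noise.

\paragraph{Many sums are expensive.}
For a set $T$ of tree variables, let $\mathcal K_T$ be the space of coefficient vectors $b$ supported on $T$ for which all masks cancel. Such a combination has signal part $\sum_ib_{(i,1)}Y_i$. Let $R(T)$ be the dimension of the space of these signal parts. We claim that
\begin{equation}\label{eq:directsum}
R(T)\le15^{-d}\,|T| .
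\end{equation}
If $|T|>m$, this follows from $R(T)\le n=15^{-d}m$. Suppose that $|T|\le m$. For a word $\alpha$ of length $l$, let $\mu_\alpha(b)$ be the vector indexed by pairs $(u,x)$, with $u$ of height $l$, that sums $b$ over the variables containing $K(u,\alpha,x)$ with a plus sign. For $l<d$, let $\nu_\alpha(b)$ be the restriction of $b$ to the gate variables with word $\alpha$. By construction, $\mu_{\alpha a}=H_a\nu_\alpha$.

On $\mathcal K_T$, cancellation says that $\mu_\alpha$ consists of the marginal sums of $\nu_\alpha$. Hence $\dim\mu_\alpha(\mathcal K_T)\le\dim\nu_\alpha(\mathcal K_T)$, and Lemma~\ref{lem:rank} gives
\[
\sum_{a=1}^{20}\dim\mu_{\alpha a}(\mathcal K_T)\ge15\dim\mu_\alpha(\mathcal K_T).
\]
For $l=d$, cancellation says that $\mu_\alpha(b)$ is the restriction of $b$ to the top variables with word $\alpha$. Therefore
\[
|T|\ge\sum_{\alpha\in[20]^d}\dim\mu_\alpha(\mathcal K_T)\ge15^d\dim\mu_\emptyset(\mathcal K_T)\ge15^dR(T),
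\]
which is \eqref{eq:directsum}.

\paragraph{The causal model.}
The observed variables are $X_t$, first-layer mediators $Z_1,\dots,Z_n$, the tree variables, and $X_r$. The edges are
\[
t\to Z_i\to(i,1)\to r,\qquad i\in[n].
\]
The blocks are $\{t,r\}$, the first layer, and the set of tree variables. At $P$, the first and third edge of each path have coefficient one and the middle edge has coefficient zero. The errors of the tree block are the variables defined above. The remaining errors are independent Gaussians, with variance $1/n$ for $X_t$, one for each $Z_i$, and $\tau^2$ for $X_r$. Thus $\Cov(Z)\preceq2I$. If $\vartheta_i$ denote the middle coefficients, then $\xi_\theta=\sum_i\vartheta_i+o(\theta)$ along every path. The number of variables satisfies
\begin{equation}\label{eq:size}
30^d\le k\le C\,(20\cdot30^6)^d
\end{equation}
for an absolute constant $C$.

\paragraph{An adaptive design.}
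Measure $Z$, put $v_i=\one\{Z_i>0\}$, and measure $T_v$. The cost is at most $3\cdot20^d$. Let $f$ be the sum of the variables in $T_v$ divided by $\E Z_1^+\ge(2\pi)^{-1/2}$. Along every path, the tree errors are centered and independent of $Z$. Hence
\[
\E_\theta f=\sum_i\vartheta_i\,\E_\theta Z_i^+/\E Z_1^+=\xi_\theta+o(\theta).
\]
So Assumption~\ref{ass} holds, and $f$ is an observed-data influence function. Since $\E f^2\le2\pi(n/2+1)\le2\pi n$,
\begin{equation}\label{eq:adaptive}
\Wall\le19\,n\,20^d .
\end{equation}

\paragraph{Blind and staged designs.}
Let $\Xi$ collect the tree variables and $X_r$. Regard $\varepsilon_r/\tau$ as one more mask. It occurs only in $X_r$, so $X_r$ has coefficient zero in every cancelling combination, and \eqref{eq:directsum} holds for all sets $T$ of coordinates of $\Xi$. Write $\Xi=AY+\tau FK+e$, where $K$ is the vector of masks, $e$ is the remaining noise, and $A$, $F$, $e$ do not depend on $\tau$. Put $J(T)=\E\|\E[Y\mid\Xi_T]\|^2\le n$.

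We show that $\limsup_{\tau\to\infty}J(T)\le R(T)$. Write $\E[Y\mid\Xi_T]=C_\tau^\top\Xi_T$. The covariance of $\Xi_T$ is positive definite and increases with $\tau$. So $J(T)\le n$ implies that $C_\tau$ is bounded and that $F_T^\top C_\tau\to0$. The columns of any limit point of $C_\tau$ thus lie in $\mathcal K_T$. Now $J(T)$ is the trace of $\Cov(\E[Y\mid\Xi_T])=A_T^\top C_\tau$, a matrix between $0$ and $I$. Its limit points have rank at most $R(T)$, which proves the assertion. There are finitely many $T$, so we may fix $\tau$ with
\[
J(T)\le2\cdot15^{-d}|T|\quad\text{for all }T.
\]

Consider the path with $\vartheta_i=\theta$ for all $i$. It replaces $Y$ by $Y+\theta Z$, so its score is $h=Z^\top\E[Y\mid\Xi]$, and $\ip\varphi h=n$. Let $D$ be staged, and reveal $X_t$ and $Z$ for free. Let $\zeta_l$ be the standardized innovations of $\Xi$ in the order of $D$, and put $u_l=\E[Y\zeta_l]$. Then $h=\sum_l(u_l^\top Z)\zeta_l$, and $\sum_{l\in T}\|u_l\|^2=J(T)$ for every initial segment $T$. Let $T$ be the segment that $D$ measures. The event $\{l\in T\}$ is determined by the seed, $X_t$, $Z$ and the earlier innovations. Using \eqref{eq:tail} with $\sigma^2=2\|u_l\|^2$, and $n/k\le15^{-d}$, we get
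\[
I_D(h)\le\sum_l\E\big[(u_l^\top Z)^2\one\{l\in T\}\big]\le4\ln k\cdot\E J(T)+\frac{8n}k\le8L\,15^{-d}\,\bar c(D).
\]
A blind design is staged once its seed is fixed, so it obeys the same inequality. Hence $\min(\Wb,\Ws)\ge n^215^d/(8L)$. With \eqref{eq:adaptive},
\[
\frac{\min(\Wb,\Ws)}{\Wall}\ge\frac{(3/2)^d}{152\,L}.
\]
By \eqref{eq:size}, $L=O(d)$. Since $\ln(20\cdot30^6)/\ln(3/2)<58$, the right side exceeds $k^{1/60}$ for large $d$. \qed

\subsection{Proof of Proposition \ref{prop:nongauss}: Non-Gaussian Errors}

Let $m=k-3$ be even, and take mediators $X_0,\dots,X_m$ with $\beta_{Mt}=0$. Let $X_t$ be uniform on $[-\sqrt3,\sqrt3]$. Let $X_0$ be standard normal, and let $J=J(X_0)\in[m]$ indicate which of $m$ equally likely intervals contains it. Given $X_0$, the other mediators are independent centered normals with variances $\sigma_l^2=1$ for $l=J$ and $\sigma_l^2=m^2$ otherwise. Finally, let
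\[
X_r=\sum_{l=1}^m(X_l+e_l),
\]
where the $e_l$ are independent $\mathcal N(0,m^2)$ variables whose sum is $\varepsilon_r$. The mediators are uncorrelated and explain at most half of the variance of $X_r$. The eigenvalues of the correlation matrix thus lie within $1\pm2^{-1/2}$, and $\kappa\le6$.

Measure $X_t$, $X_0$ and $X_J$, and let $f=mX_tX_J$. Along a path,
\[
\E_\theta f=m\sum_{l=1}^m\beta_{lt}\,\E_\theta[X_t^2\one\{J=l\}]+m\,\E_\theta\big[\varepsilon_t\,(\varepsilon_{J(\varepsilon_0+\beta_{0t}\varepsilon_t)}-\varepsilon_{J(\varepsilon_0)})\big],
\]
where we used $\E_\theta[\varepsilon_t\varepsilon_{J(\varepsilon_0)}]=0$. The first term is $\xi_\theta+o(\theta)$. The last integrand has mean zero under the error law at $P$. Its second moment tends to zero under both error laws, by independence of the blocks and the fourth-moment bound. The two laws are at Hellinger distance $O(\theta)$, since $\beta_\theta-\beta=O(\theta)$ and the mediator and response errors at $P$ have finite location information in all directions except possibly that of $\varepsilon_0$.

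To handle that direction as well, we smooth the construction. Replace $\sigma_l^2$ by a smooth function of $X_0$ with values in $[1,m^2]$. It equals $m^2$ outside the $l$th interval, and equals one inside it except on small neighborhoods of the finite endpoints. Choose these neighborhoods so that $\E\sigma_J^2\le2$. The location information is now finite in all directions, and the bound on $\kappa$ is unchanged. By the Cauchy--Schwarz inequality the last term of the display is $o(\theta)$. So $f$ is an observed-data influence function, and $\Wall\le6m^2$.

Given a staged design, let $H$ index the last $m/2$ of $X_1,\dots,X_m$ in its order. Given a blind design, let $H$ be any half of $[m]$. In both cases
\[
\sum_{l\in H}\Pr(l\in S,\,J=l)\le2\bar c(D)/m .
\]
For a staged design this holds because reaching $H$ costs at least $m/2$. For a blind design it holds because $S$ is independent of $J$.

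The path $\beta_{lt}=\theta\one\{l\in H\}$ has score $h=X_t\sum_{l\in H}X_l/\sigma_l^2$, and $\ip\varphi h=m/2$. Reveal $X_t$, $X_0$ and all $X_l+e_l$ for free; these determine $X_r$. Given $X_t$ and $X_0$, the pairs $(X_l,e_l)$ are independent and Gaussian. The noisy copy of $X_l$, for $l\in H$, contributes information $X_t^2/(\sigma_l^2+m^2)$. Measuring $X_l$ raises the contribution to $X_t^2/\sigma_l^2$. Summing the variances of these martingale increments gives
\[
I_D(h)\le3\sum_{l\in H}\{m^{-2}+\Pr(l\in S,\,J=l)\}\le8\bar c(D)/m .
\]
Therefore $W(D)\ge m^3/32\ge(m/192)\,\Wall$. \qed

\end{document}
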